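# When to stop sampling for new species: a cube root law for arbitrary populations

Claude

*Autonomous unpublished manuscript*

**Abstract**

Predictions of species variety usually serve to decide how much more to sample. We study this decision for independent draws from an unknown discrete distribution, when each distinct species is worth one unit and each draw costs $c\le 1/2$. Let $S$ bound the number of species needed to account for all but a fraction $c/2$ of the population. If $S$ is known, a Good–Turing rule with $S^{1/3}$ added singletons loses $O(S^{1/3})$ in expectation against the best sample size chosen with hindsight. This order is minimax, even against an oracle that only knows the distribution. If nothing is known, a fraction of the optimal gain must be given up. For a fraction $e^{-L}$, with $L\ge1$, we show that the best additive loss is, for large $S$ and up to absolute constants, $L+S^{1/3}+\{SL^2/\log(2+S/L)\}^{1/3}$. The rule that attains it extrapolates the discovery probability to a logarithmically larger sample. Its regret stays bounded, as $c\to0$, for almost every two parameter Poisson–Dirichlet population. In contrast, any design with one basic and one additional sample has worst case regret at least of order $S/\log S$.

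*Key words and phrases:* Adaptation; Discovery probability; Good–Turing estimator; Minimax regret; Optimal stopping; Species sampling; Two parameter Poisson–Dirichlet process.

## 1 Introduction

A sample $X_1,\dots,X_n$ from a population of unknown composition $P$ displays some number $K_n$ of distinct species. Ecologists and geneticists have long asked what such a basic sample reveals about the number $K_m^{(n)}=K_{n+m}-K_n$ of new species in $m$ further draws. Lijoi, Mena and Prünster (2007) gave a Bayesian nonparametric answer. Favaro, Lijoi, Mena and Prünster (2009) made it explicit for all $n$ and $m$ under the two parameter Poisson–Dirichlet prior, and Contardi, Dolera and Favaro (2025) refined their credible intervals. Without assumptions on $P$, prediction is possible only for $m$ up to order $n\log n$ (Orlitsky, Suresh and Wu, 2016). See Eriksson (2026) for recent bounds and Favaro and Naulet (2023) for power law populations.

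As Favaro et al. (2009) point out, the estimates are wanted for a decision: whether to continue sequencing a cDNA library, and for how long. Rasmussen and Starr (1979) formalized this decision by assigning the net gain $K_n-cn$ to a sample of size $n$. When $P$ is known, it is optimal to stop once the probability of a new species falls to $c$. For unknown $P$ they proposed to estimate this probability from the species seen once, following Good (1953). Bayesian rules were developed by Christen and Nakamura (2003) and, in software testing, by Dalal and Mallows (1988). Colombi, Beraha, Painsky and Favaro (2026) use a different criterion, based on the largest unseen probability.

The closest distribution-free guarantee we know is due to Bubeck, Ernst and Garivier (2013). They divide $n$ draws among a fixed number of populations with disjoint supports, and obtain regret $O(\sqrt{n\log n})$ from upper confidence bounds on Good–Turing estimates. To our knowledge, the minimax regret of the stopping problem has not been determined.

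In this paper we determine it up to absolute constants. With $S$ species it is of order $S^{1/3}$, which is smaller than the fluctuations of $K_n$ in a uniform population when $n\asymp S$. We also find the price of not knowing $S$. Although the rule for known $P$ looks only one draw ahead, our optimal rule for unknown $S$ uses long range prediction. No rule that merely compares the number of singletons with a boundary can match it.

Section 2 describes the rules and states the two main theorems. Section 3 draws their consequences for sequencing designs and for Poisson–Dirichlet populations. All proofs are in the Appendix.

## 2 Stopping rules for species sampling problems

Let $X_1,X_2,\dots$ be i.i.d. from a discrete distribution $P$ with masses $p_1\ge p_2\ge\cdots$, and fix $c\in(0,1/2]$. The symbols $C$, $\kappa$ and $S_0$ denote positive absolute constants, whose values may change from line to line. In particular, they do not depend on $c$.

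Species labels are arbitrary. A *rule* is therefore a stopping time $\nu$ that uses only the ties among the observations and, possibly, independent randomization. Its gain is

$$G(\nu,P)=E[K_\nu-c\nu],$$

with $G=-\infty$ if $E\nu=\infty$. We compare it with two benchmarks. The *oracle value* $V(P)$ is the supremum of the gain over all randomized stopping times that may use $P$ and the labels. The *hindsight value* is $V^+(P)=E\max_{n\ge0}(K_n-cn)$. Clearly $0\le V\le V^+$, and we call $V-G$ the regret.

The size of a population is measured by

$$S(P)=\min\Big\{s\ge1:\ \sum_{i>s}p_i\le c/2\Big\}.$$

This is finite for every discrete $P$ and never exceeds the number of species.

Our rules use an artificial clock. The $n$th observation arrives at time $\Gamma_n$, a sum of $n$ independent exponential variables with mean $c$, so that time plays the role of money spent. Let $N(t)$ be the number of observations by time $t$, and let $F_k(t)$ be the number of species seen exactly $k$ times. Given a starting time $t_0\ge1$ and a margin $b(t)\ge0$, put

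$$\tau=\inf\{t\ge t_0:\ F_1(t)+b(t)\le t\},\qquad \nu=N(\tau). \tag{1}$$

Thus one adds $b$ fictitious singletons to the Good–Turing estimate and stops when it falls to $c$.

**Theorem 1.** *(i) Let $\nu_S$ be the rule (1) with $t_0=1$ and $b\equiv S^{1/3}$. For every $P$ with $S(P)\le S$,*

$$V^+(P)-G(\nu_S,P)\le CS^{1/3}.$$

*(ii) For every $S\ge S_0$ and every rule $\nu$, there is a $P$ with at most $S$ species such that $V(P)-G(\nu,P)\ge\kappa S^{1/3}$.*

The exponent has a simple explanation. Suppose that $S$ rare species have total mass $c(1\pm\varepsilon)$. With the plus sign they offer a gain of order $S\varepsilon^2$. With the minus sign, learning the sign incurs a loss of order $1/\varepsilon$. The two balance at $\varepsilon=S^{-1/3}$.

When $S$ is unknown, a population whose discovery probability stays just above $c$ may be arbitrarily valuable. To exclude this with error probability $e^{-L}$, singletons alone call for a margin of order $\sqrt{Lt}$. A smaller margin is safe once the data show that the discovery probability will keep falling. To detect this, define $h_k(\lambda)$, for $\lambda\ge1$, by

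$$\sum_{k\ge0}h_k(\lambda)\frac{y^k}{k!}=y\,e^{-y/4}\Big(1-\frac{\sin\sqrt{\lambda y}}{\sqrt{\lambda y}}\Big). \tag{2}$$

Note that $h_0=h_1=0$. Up to scaling and absolute factors, the mean of $\sum_kh_k(\lambda)F_k(t)$ is the fall of the discovery probability over an additional sample $\lambda$ times as large as the current one. The construction is a variant of the Poisson smoothing of Orlitsky et al. (2016).

Fix $\delta\in(0,1/e]$ and let $L=\log(1/\delta)$. With absolute constants $A$ and $B$ chosen in the proof, set for $j\ge0$

$$t_j=BL(5/4)^j,\quad L_j=L+\log(j+10),\quad q_j=t_j/L_j,\quad \lambda_j=1+\frac{\log q_j}{400},\quad w_j=A\sqrt{L_jt_j}.$$

The rule $\nu^\delta$ is (1), started at $t_0=BL$, with the following margin.

1. At time $t_j$ compute $Q_j=\sum_{k\ge2}\{h_k(\lambda_j)-q_j^{-1/2}h_k(\lambda_j)^2\}F_k(t_j)$.
2. If $Q_j<4w_j$, put $b_j=w_j$. Otherwise put $\hat S_j=\lambda_jt_j^2/Q_j$ and $b_j=\min(w_j,\hat S_j^{1/3})$.
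3. Use $b(t)=b_j$ for $t_j\le t<t_{j+1}$.

If only doubletons are retained and $F_1\approx t_j$, then $\hat S_j$ is essentially a multiple of the statistic $F_1^2/(2F_2)$ of Chao (1984). Define

$$\rho(S,\delta)=L+S^{1/3}+\Big\{\frac{SL^2}{\log(2+S/L)}\Big\}^{1/3}.$$

**Theorem 2.** *Let $0<\delta\le1/e$.*

*(i) For every discrete $P$,*

$$V^+(P)-G(\nu^\delta,P)\le\delta V(P)+C\rho(S(P),\delta).$$

*(ii) Suppose that a rule $\nu$ and a function $r:\mathbb N\to[0,\infty)$, with $r(S)=o(S)$, satisfy*

$$V(P)-G(\nu,P)\le\delta V(P)+r(S) \tag{3}$$

*for all $S$ and all $P$ with at most $S$ species. Then $r(S)\ge\kappa\rho(S,\delta)$ for every $S\ge S_0$.*

Letting $\delta\to0$ in (ii) shows that no single rule has finite worst case regret $o(S)$, so the term $\delta V$ cannot be removed. The cube root rate survives without knowledge of $S$ exactly when $L=O(\sqrt{\log S})$. If $\delta$ is a fixed negative power of $S$, the optimal additive loss is of order $(S\log S)^{1/3}$.

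## 3 Consequences for sequencing

The rule of Theorem 1 is easy to apply. For a library known to contain at most 27,000 distinct genes, it adds 30 to the number of singletons. If a basic sample has already been paid for, one ignores its genes and runs the rule on the further reads. Conditionally on the basic sample, part (i) of both theorems then holds for the gain $K_m^{(n)}-cm$, because the proofs do not use $\sum_ip_i=1$.

The usual design is different. Call $\nu$ a *two-stage rule* if $\nu=n+m$, where $n$ is fixed and $m$ is chosen from the first $n$ observations, by any estimator whatever. The next result is a form of the $n\log n$ barrier for decisions.

**Proposition 1.** *For every $S\ge S_0$ and every two-stage rule $\nu$, which may depend on $S$, there is a $P$ with at most $S$ species such that $V(P)-G(\nu,P)\ge\kappa S/\log S$.*

Monitoring the sample thus reduces the worst case regret from nearly $S$ to $S^{1/3}$. Long range prediction still has a role, which is to remove the need to know $S$. Call $\nu$ a *singleton rule* if it stops at the first $n$ at which the number of singletons is at most $a_n$. The boundary $(a_n)$ may be fixed, or random and independent of the data. This class contains the Good–Turing rule and its upper confidence versions.

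**Proposition 2.** *If a singleton rule satisfies the hypotheses of Theorem 2(ii), then $r(S)\ge\kappa S^{1/3}L^{2/3}$ for every $S\ge S_0$.*

This exceeds $\rho(S,\delta)$ by an unbounded factor as $L\to\infty$ and $S/L\to\infty$.

Finally, consider the $\mathrm{PD}(\sigma,\theta)$ model, whose discovery probability is $(\theta+\sigma K_n)/(\theta+n)$. Suppose that one stops when it falls to $c$, with fixed $\sigma\in(0,1)$ and $\theta\ge0$. Then $c\nu\ge\sigma K_\nu$, so the gain on $S$ equally abundant species is at most $(1-\sigma)S$. The oracle gains at least $S\{1-c-c\log(1/c)\}$, and the regret is linear in $S$ for small $c$. The rule $\nu^\delta$ is protected against such misspecification, and the protection costs little when the model is right.

**Proposition 3.** *Fix $\delta\in(0,1/e]$, and suppose that $i^{1/\sigma}p_i$ has a finite positive limit for some $\sigma\in(0,1)$. Then, as $c\to0$,*

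$$V(P)\asymp c^{-\sigma/(1-\sigma)},\qquad V(P)-G(\nu^\delta,P)=O(1),$$

*with constants that may depend on $P$ and $\delta$.*

The assumption holds almost surely under $\mathrm{PD}(\sigma,\theta)$ (Pitman, 2006, Chapter 3).

## 4 Concluding remarks

The size of a species sampling experiment can be chosen almost as well as with hindsight, without a model for the abundances. The loss is of order $S^{1/3}$ when $S$ is known, and Theorem 2 gives the trade-off, up to constants, when it is not.

These are results on rates. The rule $\nu_S$ has no tuning constant, but the value of $B$ in our proof for $\nu^\delta$ is far too large for practical use. We have also assumed independent, error-free draws that can be inspected one at a time. The exact constant in Theorem 1 remains to be found.

## 5 Appendix

### A.1. Preliminaries

Let $S\ge S(P)$ and $x_i=p_i/c$, so that $\sum_{i>S}x_i\le1/2$. The species arrive according to independent Poisson processes $N_i$ with rates $x_i$. Put

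$$u(t)=\sum_ix_ie^{-tx_i},\qquad t^*=\inf\{t\ge0:u(t)\le1\},\qquad R(t)=\Big|\int_{t^*}^t(u-1)\Big|.$$

Also write $g=1-u$, $\bar u=\min(u,2)$ and $Y(t)=K_{N(t)}-t$. The function $u$ is convex and decreasing. Moreover $EF_1(t)=tu(t)$ and $EY(t)=R(0)-R(t)$.

The first $S$ species contribute at least $u-1/2$ to $u$. Hence $\int_0^\infty(u-1/2)_+\le S$ and, by the Cauchy–Schwarz inequality, $-u'\ge(u-1/2)_+^2/S$. It follows that

$$u(t)\ge3/4\ \Longrightarrow\ t\le4S\ \text{ and }\ u(t)-u(t+s)\ge\min(1,s/S)/64, \tag{4}$$

$$|u(t)-1|\ge\min(1,|t-t^*|/S)/64, \tag{5}$$

$$R(t)\le\min\{S,\ 2S(\bar u(t)-1)^2\}\qquad(t<t^*). \tag{6}$$

**Lemma 1.** *Let $T_i\in[0,\infty]$ be independent, with $\sum_i\Pr(T_i<\infty)\le v$, and let $H(t)=\sum_i[1\{T_i\le t\}-\Pr(T_i\le t)]$. Then*

$$\Pr\Big(\sup_{t<\infty}|H(t)|\ge z\Big)\le4\exp\{-\min(z^2/v,z)/16\}.$$

*Proof.* Let $J$ be the number of finite $T_i$. By symmetrization (van der Vaart and Wellner, 1996, Lemma 2.3.6), $Ee^{\eta\sup|H|}\le Ee^{2\eta Z}$, where $Z$ is the largest absolute value of a simple random walk during $J$ steps. By Lévy's inequality this is at most $4E(\cosh2\eta)^J\le4e^{4v\eta^2}$ for $\eta\le1/2$. Take $\eta=\min\{z/(8v),1/2\}$. ∎

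The expected number of species that are singletons at some time in $[a,a']$ is $au(a)+\int_a^{a'}u\le a'u(a)$. Apply Lemma 1 to the first and to the second arrival times of these species. For $v\ge a'u(a)$ this gives

$$\Pr\Big(\sup_{a\le t\le a'}|F_1(t)-tu(t)|\ge z\Big)\le C\exp\{-\kappa\min(z^2/v,z)\}. \tag{7}$$

**Lemma 2.** *One has $R(0)\le V\le V^+\le R(0)+CS^{1/3}$. For a rule of the form (1),*

$$V^+-G\le2ER(\tau)+CS^{1/3}.$$

*Proof.* We use the peeling argument of cube root asymptotics (Kim and Pollard, 1990). Let $Z(t)=Y(t)-Y(t^*)+R(t)$, a centred count of discoveries, and let $\Xi=\sup_t\{|Z(t)|-R(t)\}$.

By (5), the interval $\{R\le2z\}$ has length at most $C(z+\sqrt{Sz})$. The expected number of discoveries in it obeys the same bound. Lemma 1 therefore gives

$$\Pr\Big(\sup_{R\le2z}|Z|\ge z\Big)\le C\exp(-\kappa zS^{-1/3})\qquad(z\ge S^{1/3}).$$

If $\Xi>z$, this event occurs with $2^kz$ in place of $z$, for some $k\ge0$. Thus $E\Xi\le CS^{1/3}$.

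Now $\sup Y\le Y(t^*)+\Xi$ and $Y(\tau)\ge Y(t^*)-2R(\tau)-\Xi$. Jensen's inequality, applied to the clock, gives $V^+\le E\max_n(K_n-\Gamma_n)=E\sup Y$. Stopping at $t^*$ gives $V\ge R(0)$. Finally, if $ER(\tau)<\infty$, then $E\tau<\infty$ by (5), and $cEN(\tau)=E\tau$. Hence $G=EY(\tau)$. ∎

For $a\ge1$ let $\xi_a=a^{-1/2}\sup_{a\le t\le2a}\{t\bar u(t)-F_1(t)\}_+$. Directly from (1),

$$\tau\in[a,2a],\ \tau<t^*\ \Longrightarrow\ a\{\bar u(\tau)-1\}+b(\tau)\le\sqrt a\,\xi_a. \tag{8}$$

**Lemma 3.** *One has $\Pr(\xi_a\ge z)\le Ce^{-\kappa z^2}$. Moreover,*

$$E[R(\tau);\tau\ge t^*]\le t_0+CI_1+EI_2, \tag{9}$$

*where*

$$I_1=\int_{t^*}^\infty g\,e^{-\kappa tg^2}dt\le CS^{1/3},\qquad I_2=\int_{t^*\vee t_0}^\infty g\,1\{tg\le2b(t)\}\,dt.$$

*Proof.* Since $\xi_a\le4\sqrt a$, assume $z\le4\sqrt a$. On the part of $[a,2a]$ where $u\le4$, use (7) with $v=8a$. On the part where $2^k\le u\le2^{k+1}$, with $k\ge2$, the event $F_1(t)<2t$ requires a deviation of at least $a2^{k-1}$. By (7) its probability is at most $Ce^{-\kappa a2^k}$. These terms sum to at most $Ce^{-\kappa a}$, which proves the first claim.

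The left side of (9) equals $\int_{t^*}^\infty g(t)\Pr(\tau>t)\,dt$. If $\tau>t\ge t_0$ and $tg>2b(t)$, then $F_1(t)-tu(t)>tg/2$. By (7) this has probability at most $Ce^{-\kappa tg^2}$, and (9) follows.

With $s=t-t^*\le t$, the integrand of $I_1$ is at most $C\min(s^{-1/2},s^{-2}g^{-3})$. Use the first bound for $s\le S^{2/3}$. For larger $s$ use the second, with $g^{-3}\le C(1+S^3/s^3)$ from (5). ∎

Since $g$ is increasing, we also have, for every $\beta>0$,

$$\int_{t^*}^\infty g\,1\{tg\le\beta\}\,dt\le\beta. \tag{10}$$

### A.2. Proof of Theorem 1(i)

Suppose that $\tau<t^*$ and $\tau\in[a,2a]$. By (6) and (8), $R(\tau)\le2S\xi_a^2/a$ and $S\le a^{3/2}\xi_a^3$. Hence

$$R(\tau)\le2\min(S\xi_a^2/a,\ \sqrt a\,\xi_a^5). \tag{11}$$

By Lemma 3 the right side has mean at most $C\min(S/a,\sqrt a)$. Summing over $a=1,2,4,\dots$ gives $E[R(\tau);\tau<t^*]\le CS^{1/3}$. By (10), $I_2\le2S^{1/3}$. The result follows from (9) and Lemma 2. ∎

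### A.3. Proof of Theorem 2(i)

One has $q_0\ge B/4$ and $6/5\le q_{j+1}/q_j\le5/4$. We choose $A\ge1$ first and then $B$, so all the $q_j$ may be taken as large as needed. In particular $w_j/t_j=A/\sqrt{q_j}\le1/16$. Put $\eta_j=q_j^{-1/2}$, so that $\eta_jw_j=AL_j$ and $\eta_jt_j=w_j/A$. We call $[t_j,t_{j+1})$ block $j$.

*Step 1: the statistic $Q_j$.* Write $y_i=t_jx_i$ and $Z_i=h_{N_i(t_j)}(\lambda_j)$, and put

$$\mu_j=\sum_iEZ_i,\qquad v_j=\sum_iEZ_i^2,\qquad \Delta_j=u(t_{j+1})-u(t_{j+1}+\lambda_jt_j).$$

By (2), $EZ_i=y_ie^{-5y_i/4}\phi(\lambda_jy_i)$, where $\phi(z)=1-\sin\sqrt z/\sqrt z$. For some $\kappa_0\in(0,1]$,

$$\kappa_0(1-e^{-z})\le\phi(z)\le2(1-e^{-z})\qquad(z>0).$$

The upper bound follows from $\phi(z)\le\min(z/6,1+z^{-1/2})$. The lower bound holds because the ratio is positive and continuous, with positive limits at $0$ and $\infty$. Therefore

$$\kappa_0t_j\Delta_j\le\mu_j\le2t_j\Delta_j. \tag{12}$$

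The $k$th derivatives at zero of the three factors in (2) are bounded in absolute value by $8\cdot8^{-k}$, by $4^{-k}$ and by $\lambda^k/k!\le e^{8\lambda}8^{-k}$. Leibniz's formula gives

$$|h_k(\lambda)|\le8e^{8\lambda}2^{-k}. \tag{13}$$

Thus $\eta_j|Z_i|\le1/2$ when $B$ is large. For $|z|\le1/2$ one has $e^{z-z^2}\le1+z$ and $e^{-z+z^2}\le1-z+4z^2$. By independence,

$$Ee^{\eta_jQ_j}\le e^{\eta_j\mu_j},\qquad Ee^{-\eta_jQ_j}\le e^{-\eta_j\mu_j+4\eta_j^2v_j}. \tag{14}$$

*Step 2: stopping early.* Let $\mathcal E$ be the event that $Q_j\le\mu_j+w_j$ and $\sqrt{t_j}\,\xi_{t_j}<w_j$ for all $j$. By (14) and Lemma 3,

$$\Pr(\mathcal E^c)\le\sum_j\big(e^{-AL_j}+Ce^{-\kappa A^2L_j}\big)\le\delta/2$$

for a large absolute $A$. The event $\mathcal E^c\cap\{\tau<t^*\}$ therefore contributes at most $\delta R(0)/2\le\delta V/2$ to $ER(\tau)$.

Suppose that $\mathcal E$ holds and that $\tau<t^*$ lies in block $j$. By (8), $b_j<w_j$ and $\alpha:=u(\tau)-1<w_j/t_j$. Hence $Q_j\ge4w_j$ and $b_j=\hat S_j^{1/3}$. By (12),

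$$t_j\Delta_j\ge(Q_j-w_j)/2\ge3Q_j/8\ge w_j,$$

so that $\Delta_j\ge\alpha$. Convexity gives $u(\tau+s)\le u(\tau)-s\Delta_j/(\lambda_jt_j)$ for $0\le s\le\lambda_jt_j$, and this line reaches $1$ within that range. Thus

$$R(\tau)\le\frac{\alpha^2\lambda_jt_j}{2\Delta_j}\le\frac43\hat S_j\alpha^2.$$

By (8), $\hat S_j\alpha^2\le\sqrt{t_j}\,\xi_{t_j}^5$. Together with (6), this proves (11) with $a=t_j$. Summing over $j$,

$$E[R(\tau);\tau<t^*]\le\delta V/2+CS^{1/3}. \tag{15}$$

*Step 3: the margin becomes small.* Put $\kappa_1=\kappa_0/64$. The sequence

$$\lambda_jt_j^2/w_j=\lambda_jL_jq_j^{3/2}/A=\lambda_jw_j^3/(A^4L_j^2) \tag{16}$$

increases to infinity, with bounded ratios between consecutive terms. Let $j_1$ be the first index at which it is at least $8S/\kappa_1$.

Call block $j$ *regular* if $j\ge j_1$ and $u(t_{j+1})\ge3/4$. For such a block and $B$ large, (4) and (12) give

$$\mu_j\ge\kappa_1\min(t_j,\lambda_jt_j^2/S)\ge8w_j. \tag{17}$$

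Let $\omega_i=\min(1,y_i^2)$, so that $\sum_i\omega_i\le S+t_j$. From (13) and from the formula for $EZ_i$,

$$v_j\le Cq_j^{1/25}\sum_i\omega_ie^{-3y_i/4},\qquad \mu_j\ge\kappa\sum_i\omega_ie^{-5y_i/4}.$$

Hölder's inequality yields $v_j\le Cq_j^{1/25}\mu_j^{3/5}(S+t_j)^{2/5}$. Since $S\le\lambda_jt_j^2/w_j$ and $\mu_j\ge w_j$, we have $(S+t_j)/\mu_j\le2\lambda_jq_j$. Therefore

$$\eta_jv_j/\mu_j\le C\lambda_j^{2/5}q_j^{-3/50}\le1/16$$

when $B$ is large. By (14), $\Pr(Q_j\le\mu_j/2)\le e^{-\eta_j\mu_j/4}$. If instead $Q_j>\mu_j/2$, then (17) gives $Q_j\ge4w_j$ and $\hat S_j\le C\max(S,\lambda_jt_j)$. As $\lambda_j\le C\sqrt{t_j}$, every regular block satisfies

$$\Pr\{b_j>C\max(S^{1/3},\sqrt{t_j})\}\le e^{-\eta_j\mu_j/4}. \tag{18}$$

*Step 4: stopping late.* Block $j$ never contributes more than $w_j/2$ to $I_2$. Hence the blocks with $j<j_1$ contribute at most $Cw_{j_1}$.

On regular blocks where the event in (18) does not occur, $tg\le2b_j$ implies $tg\le CS^{1/3}$ or $tg^2\le C$. By (10) and the bound on $I_1$, their total contribution is at most $CS^{1/3}$. By (17) and (18), the expected contribution of the other regular blocks is at most

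$$\sum_{j\ \mathrm{regular}}w_je^{-\eta_j\mu_j/4}\le\sum_{j\ge j_1}\Big(w_je^{-\kappa w_j}+\frac{CS}{\lambda_jt_j}\Big)\le C+C\frac{t_{j_1}}{w_{j_1}}\le Cw_{j_1}.$$

There remain the blocks with $u(t_{j+1})<3/4$. The integrand of $I_2$ vanishes unless $g\le2w_j/t_j\le1/8$. So at most one such block contributes, and it has $t_j\le4S$. Convexity gives $-u'\ge1/(2t_j)$ at the contributing times. Its contribution is thus at most $t_j(2w_j/t_j)^2=4A^2L_j\le C(L+S^{1/3})$.

Finally we bound $w_{j_1}$. If $j_1=0$, then $w_{j_1}\le CL$. Otherwise (16) is of order $S$ at $j=j_1$. This has two consequences:

- $w_j^3\le CSL_j^2/\lambda_j$;
- $S/L\le Cq_j^2$, and so $\lambda_j\ge\kappa\log(2+S/L)$.

Also $L_j^2\le2L^2+C\lambda_j$, because $j\le C\lambda_j$. Hence $w_{j_1}\le C\rho(S,\delta)$, and therefore $EI_2\le C\rho(S,\delta)$. Now take $S=S(P)$ and combine (9), (15) and Lemma 2. ∎

### A.4. Proof of Theorem 1(ii)

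We first record some inequalities used in all the lower bounds. For $\varepsilon>0$ let

$$\gamma(\varepsilon)=\max_{z\ge0}\{1-e^{-(1+\varepsilon)z}-z\}>0.$$

Then $\gamma(\varepsilon)\ge\varepsilon^2/8$ for $\varepsilon\le1$, and the maximizer $z$ satisfies $1-e^{-(1+\varepsilon)z}=\varepsilon/(1+\varepsilon)$.

Suppose that $P$ has $s$ rare species of mass $c(1+\varepsilon)/s$ each, and $k$ other species. The oracle may follow $\nu$ and, if $\nu\le n$, take a further Poisson number of draws with mean $sz/c$. These add at least $s\gamma(\varepsilon)$ to the expected gain, less $\varepsilon/(1+\varepsilon)$ for each rare species already seen. Consequently

$$V-G\ge s\gamma(\varepsilon)\Pr(\nu\le n)-\varepsilon cn. \tag{19}$$

Since $R(0)\le s\gamma(\varepsilon)+k$, Lemma 2 gives

$$V\le s\gamma(\varepsilon)+k+C(s+k)^{1/3}. \tag{20}$$

If instead all species but one have total mass at most $c(1-\varepsilon)$, Wald's identity gives

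$$G\le1-\varepsilon cE\nu. \tag{21}$$

The Kullback–Leibler divergence between Bernoulli laws with means $c\beta$ and $c\beta'$, where $1\le\beta'\le3/2$, is at most $4c(\beta-\beta')^2$.

Now let $s=S-1$ and $\varepsilon=Ms^{-1/3}$, where $M$ is a large absolute constant and $S_0$ ensures $\varepsilon\le1/2$. Let $P_\pm$ have $s$ species of mass $c(1\pm\varepsilon)/s$ each, and one more species carrying the rest. Put $n=\lfloor1/(512c\varepsilon^2)\rfloor$. By Pinsker's inequality, the two laws of the first $n$ observations are within $1/8$ in total variation.

If $P_-(\nu>n)\ge1/8$, then (21) gives $-G(\nu,P_-)\ge1/(4096\varepsilon)-1$. Otherwise $P_+(\nu\le n)\ge3/4$, and (19) and (20) give

$$(1-1/e)V(P_+)-G(\nu,P_+)\ge M^2s^{1/3}/24-CS^{1/3},$$

with $C$ independent of $M$. In either case, some $P$ with $S$ species satisfies

$$(1-1/e)V(P)-G(\nu,P)\ge\kappa S^{1/3}. \tag{22}$$

This is stronger than the assertion. ∎

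### A.5. Populations that hide their rare species

The next construction uses moment matching, in the manner of Valiant and Valiant (2011) and Wu and Yang (2019). We describe a population by arrival rates. Given the rates, the species in order of arrival form an i.i.d. sample from the normalized rates.

Fix an integer $D\ge1$, $\varepsilon\in(0,1/100]$ and $T>0$. Put $\bar y=10^{-4}\varepsilon/D$ and

$$\varphi_l=\frac{(2l-1)\pi}{2D},\qquad z_l=\frac D{20}\sin^2\frac{\varphi_l}2\qquad(l=1,\dots,D).$$

Then $l^2/(80D)\le z_l\le D/20$ and $2\bar y\le z_1\le1$. Let $\ell_l$ be the Lagrange basis polynomials for these nodes.

The nodes are the zeros of $\mathsf T_D(1-40z/D)$, where $\mathsf T_D$ is the Chebyshev polynomial. Since $|\mathsf T_D|\le1$ on $[-1,1]$ and $|\mathsf T_D'(\cos\varphi_l)|=D/\sin\varphi_l$,

$$|\ell_l(y)|\le\frac{\sin\varphi_l}{D\sin^2(\varphi_l/2)}\le\frac4{D\varphi_l}\le\frac3l\qquad(0\le y\le\bar y).$$

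For $y\in[0,\bar y]$ and $\beta\in[0,2]$, the random population $\Pi(y,\beta)$ has three independent parts:

- A *dominant* species with rate $1/c-1$.
- A Poisson number of *bulk* species, with mean $\beta T/y$, each with rate $y/T$. For $y=0$ these are replaced by a non-atomic part with rate $\beta$.
- For each $l$, an independent Poisson number of *masking* species with rate $z_l/T$. Its mean is $a_l/z_l^2$, where $a_l=T\{12\bar y/l-\beta y\ell_l(y)\}\in[6T\bar y/l,\ 18T\bar y/l]$.

Let $W$ and $W'$ be the total masking and bulk rates. Then $EW\le1440\,\bar yD\sum_ll^{-3}\le\varepsilon/4$, and each masking rate is at most $D/T$. Also $EW'=\beta$ and $\mathrm{Var}\,W'\le\varepsilon/T$. The Chernoff and Chebyshev inequalities give

$$\Pr(W\ge\varepsilon)\le e^{-\varepsilon T/(2D)},\qquad\Pr(|W'-\beta|\ge\varepsilon)\le1/(\varepsilon T). \tag{23}$$

Call the population *typical* if neither event occurs. Except with probability $4/T$, the dominant species arrives at least $T/(4c)$ times by time $T$.

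At time $T$, the numbers of non-dominant species seen exactly $k$ times are independent Poisson variables. Denote their means by $f_k$. The mean $f_1$ is affine in $\beta$, and $|f_1-\beta T|\le\varepsilon T/4$.

**Lemma 4.** *Consider two pairs $(y,\beta)$, with means $f_k$ and $f_k'$. The Kullback–Leibler divergence between the laws of the unlabelled data up to time $T$ is at most*

$$(f_1-f_1')^2/f_1'+\varepsilon Te^{-D}.$$

*Proof.* Given the counts, the arrival times are i.i.d. uniform. The dominant species has the same law in both cases. So the divergence is at most $\sum_{k\ge1}(f_k-f_k')^2/f_k'$.

Let $f_k^\circ$ be the value of $f_k$ at $\beta=0$. For $k\ge2$,

$$f_k=f_k^\circ+\frac{\beta Ty}{k!}\int e^{-z}z^{k-2}\,\chi(dz),$$

where $\chi$ puts mass $1$ at $y$ and mass $-\ell_l(y)$ at $z_l$. This signed measure has total variation at most $4D$, is supported in $[0,D/20]$, and annihilates polynomials of degree below $D$. Expanding $e^{-z}$, we obtain

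$$\sum_{k\ge2}|f_k-f_k^\circ|\le2T\bar y\cdot4D\sum_{i\ge D}\frac{(D/10)^i}{i!}\le16T\bar yDe^{-D}.$$

The bounds on $a_l$, together with $y\le z_1\le1$, give $f_k^\circ/2\le f_k\le2f_k^\circ$. Hence $|f_k-f_k'|\le3f_k'$. The terms with $k\ge2$ therefore sum to at most $96T\bar yDe^{-D}\le\varepsilon Te^{-D}$. ∎

### A.6. Proof of Theorem 2(ii)

By (22), $r(S)\ge\kappa S^{1/3}$. Enlarging $S_0$, we may assume $r(S)\ge1$, so that any bound $r(S)\ge x-1$ implies $r(S)\ge x/2$. Note also that (3) implies $G\ge-r(S)$.

*Step 1: the rule is a sequential test of level $\delta$.* Such tests, which stop only in order to reject, are surveyed by Robbins (1970). We claim that

$$\Pr(\nu<\infty)\le\delta\quad\text{if $P$ has finitely many atoms and non-atomic mass above } c. \tag{24}$$

Replace the non-atomic part by $s$ equally abundant species. For fixed $n$, the law of the ties among $n$ observations converges to the original one as $s\to\infty$. Insert (19) and (20) in (3), divide by $s$ and let $s\to\infty$. This gives $\Pr(\nu\le n)\le\delta$ for every $n$.

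*Step 2: the term $L$.* Let $P_0$ have a single species. Let $P_1$ have one atom and non-atomic mass $3c/2$. Under $P_1$ the first $n$ draws all hit the atom with probability at least $e^{-3cn}$. So (24) gives $P_0(\nu\le n)\le\delta e^{3cn}$. Taking $n=\lfloor L/(6c)\rfloor$ yields $cE\nu\ge L/16$ under $P_0$. Hence $r(S)\ge L/16-1$.

*Step 3: the last term of $\rho$.* This term is at most $C(L+S^{1/3})$ if $L<4$ or if $S/L$ is bounded. Assume therefore that $L\ge4$ and that $S/L$ is large. In A.5 take

$$\varepsilon^3=\frac{100L\log(S/L)}S,\qquad D=\lceil\log(1/\varepsilon)\rceil,\qquad T=\frac L{200\varepsilon^2}.$$

Then $\varepsilon$ is small, $D\le\log(S/L)$ and $\varepsilon T/(2D)\ge L$.

Let $\mathbb P_0$ and $\mathbb P_1$ refer to $\Pi(\bar y,1-3\varepsilon)$ and $\Pi(0,1+\varepsilon)$. By Lemma 4, their divergence up to time $T$ is at most $22\varepsilon^2T\le L/8$. Let $\mathcal A$ be the event that the rule stops within the observations that have arrived by time $T$.

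Under $\mathbb P_1$ the non-atomic mass is $c(1+\varepsilon)/\{1+c(\varepsilon+W)\}$, which exceeds $c$ when $W<\varepsilon$. By (23) and (24), $\mathbb P_1(\mathcal A)\le2\delta$. We now change measure, as in Lai and Robbins (1985). The data processing inequality gives

$$\mathbb P_0(\mathcal A)\log\{1/\mathbb P_1(\mathcal A)\}\le\mathrm{KL}(\mathbb P_0,\mathbb P_1)+\log2, \tag{25}$$

so that $\mathbb P_0(\mathcal A)\le1/2$.

Hence, with $\mathbb P_0$-probability at least $1/4$, the population is typical and $\nu\ge T/(4c)$. Some typical population therefore has $cE\nu\ge T/16$. Its non-dominant species have total rate at most $1-\varepsilon$, and each has rate at least $\bar y/T$. So it has at most $1+T/\bar y\le1+S/2$ species.

Since $c\le1/2$, the non-dominant species have total mass at most $c(1-\varepsilon/2)$. By (21),

$$r(S)\ge\frac{\varepsilon T}{32}-1=\frac L{6400\,\varepsilon}-1,$$

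which is of the required order. ∎

### A.7. Proof of Proposition 1

Let $M$ be a large absolute constant and put $H=S/(3M)$. In A.5 take $\varepsilon=1/100$, $D=\lceil\log S\rceil$ and $T=H\bar y$, so that $T\asymp S/\log S$. If the basic sample has $cn\ge T/4$, the regret on a single species is at least $T/4-1$. Assume then that $cn<T/4$.

Compare $\Pi_0=\Pi(\bar y,3/2)$ with $\Pi_1=\Pi(\bar y/M,\beta)$. Choose $\beta$ with $|\beta-3/2|\le\varepsilon$ so that the two values of $f_1$ agree. By Lemma 4 the divergence tends to zero as $S\to\infty$. With probability tending to one, the populations are typical and the basic sample arrives by time $T$. So the two laws of $\nu$ are within $o(1)$ in total variation, uniformly in $c$.

A typical $\Pi_0$ has at most $1+2H$ species. A typical $\Pi_1$ has at most $1+2MH\le S$ species, of which at least $MH$ are bulk species. The total mass of the latter is

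$$\frac{cW'}{1+c(W'+W-1)}=c(1+\varepsilon'),\qquad 1/8\le\varepsilon'\le1.$$

Suppose that the regret is at most $H$ on all populations with at most $S$ species. On a typical $\Pi_0$ we have $-H\le G\le1+2H-cE\nu$, so $\Pr(c\nu\le16H)\ge3/4$. Some typical $\Pi_1$ then has $\Pr(c\nu\le16H)\ge1/2$. By (19), its regret is at least $MH/1024-16H$. This exceeds $H$ for large $M$, a contradiction. ∎

### A.8. Proof of Proposition 2

By Theorem 2(ii) we may assume that $L\ge4$ and that $S/L$ is large. Put

$$s=S-1,\qquad\varepsilon=(L/s)^{1/3},\qquad T=L/(1000\varepsilon^2),\qquad n=\lfloor T/c\rfloor.$$

Let $P_0$ and $P_1$ each have one atom, with non-atomic masses $c(1-2\varepsilon)$ and $c(1+\varepsilon)$. Their divergence over $n$ draws is at most $36\varepsilon^2T$. So (24) and (25) give $P_0(\nu\le n)\le1/4$.

Let $P_-$ have $s$ equally abundant rare species of total mass $c(1-\varepsilon)$, and one other species. Couple the samples from $P_0$ and $P_-$ so that each non-atomic draw of $P_0$ is rare for $P_-$. Call the other rare draws *extra*; they occur with probability $c\varepsilon$. Call a rare draw a *repeat* if its species has appeared before.

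The two samples have the same ties until the first extra draw or repeat. Afterwards, $P_-$ has at least as many singletons as $P_0$ whenever the number of extra draws exceeds twice the number of repeats.

With probability at least $0.9$ there are at most $10T$ rare draws among the first $n$. Until this number is exceeded, a repeat has conditional probability at most $10Tc/s=c\varepsilon/100$. Consider the number of extra draws minus twice the number of repeats, at the draws that are of either kind. It dominates a random walk with steps $+1$ and $-2$, of probabilities $0.99$ and $0.01$. By the ballot theorem (Takács, 1967), this walk stays positive with probability equal to its drift, $0.97$.

Using the same boundary for both samples, we get $P_-(\nu\le n)\le1/4+0.13<1/2$. By (21), $r(S)\ge\varepsilon T/2-1=s^{1/3}L^{2/3}/2000-1$. ∎

### A.9. Proof of Proposition 3

Here constants may depend on $P$ and $\delta$. For each $k\ge1$, $\sum_ip_i^ke^{-np_i}\sim C_kn^{\sigma-k}$ with $C_k>0$ (Gnedin, Hansen and Pitman, 2007). Hence, as $c\to0$, we have $t^*\asymp S:=S(P)\asymp c^{-\sigma/(1-\sigma)}$. Uniformly in $t\ge1$,

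$$u(t)\sim(t/t^*)^{\sigma-1},\qquad\sum_ix_i^ke^{-tx_i}\asymp u(t)\,t^{1-k}.$$

In particular $R(0)\asymp S$, and $V\asymp S$ by Lemma 2.

Let $U(t)=\sum_ix_i1\{N_i(t)=0\}$. The process $Y(t)-\int_0^t(U-1)$ is a martingale, so

$$V-G\le E\int_\tau^\infty(U-1)_++E\int_0^\tau(1-U)_+.$$

Put $Z=(|U-u|-|u-1|)_+$. Then $(U-1)_+\le2(u-1)_++Z$ and $(1-U)_+\le2(1-u)_++Z$. Since $\tau\ge1$,

$$V-G\le1+2ER(\tau)+\int_1^\infty EZ(t)\,dt.$$

One has $Z\le\min\{|U-u|,(U-u)^4/|u-1|^3\}$ and $E(U-u)^4\le C(u^2/t^2+u/t^3)$. Outside $[t^*/2,2t^*]$ this gives $EZ\le C/t^2$. Inside, (5) gives $EZ\le C\min(S^{-1/2},S/|t-t^*|^3)$. The integral is therefore bounded.

It remains to bound $ER(\tau)$. By (7), the probability of stopping in a block with $t_j\le t^*/2$ is at most $C\exp(-\kappa t_j^\sigma S^{1-\sigma})$. As $R\le S$ there, these blocks contribute $o(1)$. There are boundedly many other blocks starting before $t^*$. By (6) and (8), stopping before $t^*$ in any one of them contributes at most $2SE\xi_{t_j}^2/t_j=O(1)$.

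For late stopping use (9). On $[t^*,2t^*]$ we have $g\asymp(t-t^*)/S$, and afterwards $g\ge\kappa$. Thus $I_1=O(1)$. The integrand of $I_2$ vanishes unless $t=t^*(1+o(1))$, so at most two blocks are involved. They are regular for small $c$, because $t_j\asymp S$ and $(5/4)^{\sigma-1}>3/4$. By (17) and (18), each has $b_j\le C\sqrt{t_j}$ except with probability $e^{-\kappa w_j}$. Hence $EI_2\le CI_1+o(1)$. ∎
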